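# Eliminating equality constraints at abnormal Fritz John points

Claude

*Autonomous unpublished manuscript*

An equality constraint is usually eliminated under the hypothesis that its derivative is surjective. It is shown that, in infinite dimensions, elimination by a homeomorphism is often possible at abnormal points, where surjectivity fails. This holds for finitely many $C^2$ constraints on a separable Banach space, if the Hessian of each abnormal multiplier has a negative limit along some weakly null sequence. It holds, with no second order hypothesis, for the endpoint constraint of every smooth bracket generating control system without drift, when the controls lie in $L^p$, $1\le p<\infty$. The endpoint map is then a locally trivial bundle whose fibres are topological Hilbert manifolds. For a bracket generating distribution, the space of horizontal $W^{1,p}$ paths between two points is homeomorphic to the space of all $W^{1,p}$ paths between them.

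## 1. Introduction

Craven [7] handled a nonconvex constraint $h(x)=0$ by parametrizing its solutions, near a point $a$, by a homeomorphism from a linear space. He assumed that $h'(a)$ is surjective with complemented kernel, and observed that these hypotheses are not necessary. The regular value theorem of An and Neeb [2], and the continuous right inverse of Ekeland and Séré [10], relax other classical hypotheses but retain surjectivity. They therefore exclude the abnormal points, at which the Fritz John conditions hold with only the multiplier of $h$ nonzero. At such points, second order conditions are known which make $h$ open [1, 3].

The principal example is the endpoint constraint of a bracket generating control system, whose path spaces may have singularities at abnormal curves. Sarychev [14] and Ge [11] studied the homotopy type of these spaces. Dominy and Rabitz [9], and Boarotto and Lerario [5], showed that the endpoint map is a Hurewicz fibration; Lerario and Mondino [13] treated closed curves. These results do not decide whether a path space is a manifold near an abnormal curve, or whether different endpoints give homeomorphic spaces.

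Both questions are now answered affirmatively, in the topological sense, for smooth systems without drift on a connected manifold and $1\le p<\infty$ (Theorems 3 and 4). No assumption is made on the abnormal curves. Theorem 2 gives a second order condition for eliminating finitely many constraints at an abnormal point of a separable Banach space. To my knowledge these three theorems are new.

They rest on a necessary and sufficient criterion, Theorem 1, which is a fibrewise form of Toruńczyk's characterization of Hilbert manifolds [16]. Toruńczyk and West [17] proved such a theorem for Hilbert cube fibres, and a Hilbert space analogue has also been attributed to them. No priority is claimed for the criterion. It is proved in full, since I know no published proof of the form needed. Lemmas 3 and 4 adapt the re-embedding and telescoping ideas of [15], and Lemma 2 replaces the shrinking argument of [16].

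## 2. Preliminaries

Maps are continuous. Banach spaces are real and, except for the range of $g$ below, separable; products carry the maximum norm. Consider the problem

$$\text{(P)}\qquad \underset{x\in U}{\text{minimize}}\ \{f(x): -g(x)\in S,\ h(x)=0\},$$

where $U$ is open in a Banach space and $S$ is a convex cone. A point $a$ is *abnormal* if $wh'(a)=0$ for some functional $w\ne0$, called an *abnormal multiplier*.

The map $h$ is a *topological submersion* at $a$ if there are a neighbourhood $\Omega$ of $h(a)$, and a homeomorphism $\Phi$ of $\Omega\times\ell_2$ onto a neighbourhood of $a$, with $h(\Phi(z,\zeta))=z$. If $h(a)=0$ and $\varphi=\Phi(0,\cdot)$, then (P) is equivalent near $a$ to

$$\text{(EP)}\qquad \underset{\zeta\in\ell_2}{\text{minimize}}\ \{(f\circ\varphi)(\zeta): -(g\circ\varphi)(\zeta)\in S\}.$$

Let $Z$ be a Polish space, that is, separable and completely metrizable. A space *over* $Z$ is a space with a map to $Z$; maps and homotopies *over* $Z$ preserve the fibres. If $V$ is a Banach space, vector operations within a fibre of $Z\times V$ are performed in $V$. A family of sets is *discrete* if each point has a neighbourhood meeting at most one of them.

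A *tolerance* is a positive continuous function. Suppose that a metric space is covered by open sets $O$, on each of which some requirement is met by all positive numbers at most $\varepsilon_O$. Then it is met by a tolerance with any prescribed Lipschitz constant, namely a small multiple of
$$\sup_O\min\{1,\varepsilon_O,\operatorname{dist}(x,O^c)\}.$$
Reciprocals deal with requirements met locally by all large numbers. These facts will be used without comment.

A *gauge* for an open set $M\subset Z\times V$ is a map $\delta:Z\times V\to[0,\infty)$ which is positive exactly on $M$, and is $\frac1{100}$-Lipschitz on each fibre. The same formula gives arbitrarily small gauges.

The following known results are required.

THEOREM 0. (i) (Dugundji; see [4].) *A map from a closed subset of a metric space into a convex subset of a Banach space extends to the whole space, with values in that convex set.*

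(ii) (Anderson and Kadets; see [4].) *Every infinite-dimensional separable Fréchet space is homeomorphic to $\ell_2$.*

(iii) (See [12].) *Homotopy equivalent separable metrizable $\ell_2$-manifolds are homeomorphic.*

(iv) (See [8].) *A fibre-preserving map between locally trivial bundles over a paracompact base, which is a homotopy equivalence, is a fibre homotopy equivalence.*

Let $h:E\to Z$ be a map of Polish spaces. Embed $E$ as a closed subset of a Banach space $X$. Taking the graph then identifies $E$ with a closed subset of $Z\times X$, and $h$ with the projection. Let $d$ be a complete product metric. Two conditions will be considered.

(R) There is a retraction $\rho$ over $Z$ of an open neighbourhood of $E$ onto $E$.

(D) For each tolerance $\varepsilon$ there are maps $f_n:E\to E$ over $Z$, $n\ge1$, with $d(f_nx,x)\le\varepsilon(x)$, whose images form a discrete family.

Condition (D) does not depend on the metric. By Theorem 0(i), if (R) holds for one embedding over $Z$, closed or not, then it holds for every closed embedding.

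## 3. A criterion for eliminating a constraint

THEOREM 1. (a) *A Polish space $E$ over $Z$ is homeomorphic over $Z$ to an open subset of $Z\times\ell_2$ if and only if it satisfies* (R) *and* (D).

(b) *Let $N$ be open in a separable Banach space, and let $h:N\to Z$ satisfy* (D). *If the graph of $h$ is a strong deformation retract of $Z\times N$ over $Z$, then $h$ is a trivial bundle with fibre $N\times\ell_2$.*

The proof first constructs the homeomorphism after multiplying $E$ by a Banach space (Lemma 4), and then cancels that factor (Lemma 5). In Lemmas 1, 2 and 5, $E$ is closed in $Z\times X$ and satisfies (R) and (D).

LEMMA 1. *Let $Y$ be Polish, let $u:Y\to E$ and $\tau:Y\to(0,1]$ be maps, and let $\varepsilon$ be a tolerance on $E$. There is a map $j:Y\to E$, with $hj=hu$ and $\|j-u\|\le\tau\,\varepsilon(u)$, whose restriction to $\{\tau\ge t\}$ is a closed embedding for each $t>0$.*

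Proof. Let $(Y_n)$ be a countable discrete family of closed subsets of $\{\tau\ge t\}$. Choose $\psi_n:Y\to[0,1]$, equal to $1$ on $Y_n$, with supports forming a discrete family in $Y$ and lying in $\{\tau>t/2\}$. If the maps $f_n$ of (D) are near enough to the identity, then
$$u'=\rho\Big(u+\sum_n\psi_n\,(f_nu-u)\Big)$$
is defined, $\|u'-u\|\le\tau\,\varepsilon(u)$, and the sets $u'(Y_n)$ form a discrete family.

This discreteness survives small perturbations. Take a 1-Lipschitz tolerance $r$ such that each ball $B(x,r(x))$ meets at most one $u'(Y_n)$. If $d(u'',u')\le r(u')/4$, then $B(x,r(x)/4)$ meets at most one $u''(Y_n)$.

Embed $Y$ as a closed subset of $\mathbf R^{\mathbf N}$, with coordinates $q_l$. Consider the countably many families
$$Y_n=\{\tau\ge t,\ \alpha+2n\beta\le q_l\le\alpha+(2n+1)\beta\}\qquad(n\in\mathbf Z),$$
where $t>0$, $\beta>0$ and $\alpha$ are rational. Treat them in turn, obtaining $u_0=u,u_1,\dots$ with
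$$\|u_{k+1}-u_k\|\le\tfrac12\tau\,\varepsilon_k(u_k).$$
Here the $\varepsilon_k$ are 1-Lipschitz, $\varepsilon_0\le\min\{1,\varepsilon\}$, $\varepsilon_{k+1}\le\varepsilon_k/4$, and perturbations of size $\varepsilon_k$ preserve the discreteness just achieved by $u_k$. Then $\varepsilon_{k+1}(u_{k+1})\le\varepsilon_k(u_k)/2$. So $u_k$ converges uniformly to a map $j$ with $\|j-u_k\|\le\tau\,\varepsilon_k(u_k)$, and $j$ takes every one of the families to a discrete family.

Suppose that $\tau(y_i)\ge t$ and that $j(y_i)$ converges. A tail of $(y_i)$ meets at most one member of any given family. Hence $q_l(y_i)$ is bounded, and cannot have two limit points. Thus $y_i$ converges, which proves the assertion.

LEMMA 2. *Let $H$ be a Banach space, $M=E\times H$, and $\pi:M\to E$ the projection. Let $d'$ be a compatible metric on $M$, and $\varepsilon$ a tolerance on $E$. There are maps $s:E\to M$ and $j:M\to E$, and a homotopy $k$ from the identity of $E$ to $js$, all over $Z$, such that*
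$$sj=\mathrm{id},\qquad \|\pi sx-x\|\le\varepsilon(x),\qquad d'(sk(x,\theta),sx)\le4 .$$

Proof. Write $c\cdot(x,u)=(x,cu)$ for $c\in[0,1]$. The map $s$ will invert an embedding $j$, and fade slowly to the zero section away from its image.

Apply Lemma 1 to the disjoint union of $M$ and $E\times(0,1]$, projected to $E$. Take $\tau=1$ on $M$, let $\tau$ be the second coordinate on the other part, and use a $\frac12$-Lipschitz tolerance $\varepsilon_1\le1$. This gives a closed embedding $j:M\to E$, with image $A$, and a map $p:E\times[0,1]\to E$ with $\|p(x,\tau)-x\|\le\tau\varepsilon_1(x)$. For $t>0$, the set $p(E\times[t,1])$ is closed and misses $A$. Hence
$$p(x_i,\tau_i)\to x\in A\quad\Rightarrow\quad\tau_i\to0\ \text{ and }\ x_i\to x.\tag{1}$$

On $A$, $\|\pi j^{-1}x-x\|\le2\varepsilon_1(x)$. By Theorem 0(i), this displacement extends to $v:E\to X$ with the same bound, and the $H$-component of $j^{-1}$ extends to $u:E\to H$. Then $\nu(x)=(\rho(x+v(x)),u(x))$ extends $j^{-1}$. Define
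$$y(x,\theta)=\rho((1-\theta)x+\theta j\nu x),\qquad \gamma(x,\theta)=p\big(y(x,\theta),\|y(x,\theta)-x\|\big).$$
If $\varepsilon_1$ is small enough, these maps are defined, $\|\pi\nu x-x\|\le\varepsilon(x)$, and
$$d'(0\cdot\nu\gamma(x,\theta),\,0\cdot\nu x)\le1,\qquad d'(0\cdot\nu p(jm,\tau),\,0\cdot m)\le1.\tag{2}$$

The path $\gamma(x,\cdot)$ is constant for $x\in A$. Two consequences of (1) are needed. If $\gamma(x_i,\theta_i)\to x\in A$, then $x_i\to x$, so the whole paths converge uniformly to $x$. If $p(jm_i,\tau_i)\to jm$, then $\tau_i\to0$ and $m_i\to m$.

Choose a tolerance $\eta$ on $M$ such that $d'(c\cdot m,c'\cdot m)\le1$ when $|c-c'|\le2\eta(m)$. For $t\in[0,\infty]$ put
$$\chi(m,t)=1-e^{-\eta(m)(t-1)_+},\qquad\sigma(m,t)=\chi(m,t)\cdot m .$$
Changing $t$ by at most $2$ moves $\sigma(m,t)$ by at most $1$. The function $D(m,m')=\max_td'(\sigma(m,t),\sigma(m',t))$ is continuous.

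Choose inductively open sets $E=O_0\supset O_1\supset\cdots$, with $\overline{O}_{n+1}\subset O_n$ and $\bigcap O_n=A$, and tolerances $\tau_n$ on $M$, with $\tau_0=1$ and $\tau_{n+1}\le\tau_n/2$, so that:

(i) a path $\gamma(x,\cdot)$ which meets $O_{n+1}$ lies in $O_n$;

(ii) $p(jm,\tau)\in O_n$ for $\tau\le\tau_n(m)$, and $p(jm,\tau)\notin O_{n+1}$ for $\tau\ge\tau_n(m)$;

(iii) $D(\nu\gamma(x,\theta),\nu x)\le1$ along each path meeting $O_1$, and $D(\nu p(jm,\tau),m)\le1$ whenever $p(jm,\tau)\in O_1$.

This is possible because each condition on $O_{n+1}$ asks it to avoid a set whose closure misses $A$, by the two consequences of (1).

A sum of Urysohn functions gives a map $L:E\to[0,\infty]$, equal to $\infty$ on $A$, with $n\le L\le n+1$ on $O_n\setminus O_{n+1}$. By (i), $L$ varies by at most $2$ on $\gamma(x,\cdot)$ when $x\notin A$. Put $\ell(m,t)=p(jm,\tau(m,t))$, where $\tau(m,\cdot)$ interpolates linearly the values $\tau(m,n)=\tau_n(m)$, and $\tau(m,\infty)=0$. By (ii), $|L(\ell(m,t))-t|\le2$ for finite $t$.

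Define $s(x)=\sigma(\nu x,L(x))$. Then $sj=\mathrm{id}$ and $\pi s=\pi\nu$. Also
$$d'(s\gamma(x,\theta),sx)\le2,\qquad d'(s\ell(m,t),\sigma(m,t))\le2.\tag{3}$$
For a path meeting $O_1$, or a point $\ell(m,t)\in O_1$, this follows from (iii) and the estimates for $L$. Otherwise all the values of $\chi$ involved are zero, and (2) applies.

The homotopy $k$ first follows $\gamma(x,\cdot)$. This ends at $\ell(m,t_0)$, where $m=\nu x$ and $t_0$ depends continuously on $x$. Either $|t_0-L(x)|\le4$, or both numbers are infinite. Next follow $\ell(m,t)$ as $t$ moves linearly to $L(x)$, and then to $\max\{L(x),1\}$. Meanwhile $\sigma(m,t)$ stays within $2$ of $sx$.

Finally put $c=\chi(m,L(x))$. For $\theta\in[0,1]$ define $c_1,c_2\in[0,1]$ and $t\in[1,\infty]$ by
$$c_1c_2=c,\qquad c_1-c_2=(1-2\theta)(1-c),\qquad\chi(c_1\cdot m,t)=c_2 .$$
They depend continuously on $(x,\theta)$. The path $\ell(c_1\cdot m,t)$ continues the previous one and ends at $j(c\cdot m)=jsx$. Along it, $\sigma(c_1\cdot m,t)=sx$. The required bound follows from (3).

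LEMMA 3. *Let $E$ be closed in $Z\times X$ and satisfy* (R). *There is a map $\beta:E\to c_0$ whose graph $E'\subset Z\times X\times c_0$ has a neighbourhood retraction $R$ over $Z$ such that $\|Ry-y\|\le66\|y-e'\|$ for every $e'\in E'$ in the fibre of $y$.*

Proof. Fix a closed neighbourhood $N'$ of $E$ in the domain of $\rho$. Tolerances $\varepsilon_1\ge\varepsilon_2\ge\cdots$ and maps $\beta_n:E\to c_0$ are chosen inductively. Choose $\varepsilon_n$ so that each $y$ in the fibre of $e\in E$ with $\|y-e\|\le\varepsilon_n(e)$ lies in $N'$, and satisfies
$$\|\rho y-e\|\le2^{-n},\qquad\|\beta_k\rho y-\beta_ke\|\le2^{-n}\quad(k<n).$$
Then take a countable locally finite partition of unity $(\psi_i)$, and points $x_{n,i}\in X$, such that $x_{n,i}$ is within $\varepsilon_n(e)$ of the $X$-coordinate of $e$ whenever $\psi_i(e)>0$. Put $\beta_n=2^{-n}(\psi_i/\max_l\psi_l)_i$.

Let $\beta=(\beta_n)$, with values in $c_0(\mathbf N^2)$, and write $G(e)=(e,\beta e)$. Within a fibre,
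$$\|y-e\|\le\varepsilon_n(e)\quad\Rightarrow\quad\|G\rho y-Ge\|\le2^{-n}.\tag{4}$$

Let $O_n$ consist of the points $y=(z,x,w)$ with $\|y-Ge\|<2^{-n-2}$ for some $e$ over $z$. It is open, since $\rho$ provides a local section through each $e$. Also $\bigcap O_n=E'$.

Let $D_n(w)$ be the mean of the $x_{n,i}$ with weights $(w_{n,i}-2^{-n-1})_+$. It is continuous wherever some weight is positive. For $y$ and $e$ as above, some weight is at least $2^{-n-2}$, and $\|(z,D_nw)-e\|\le\varepsilon_n(e)$. Thus $(z,D_nw)\in N'$, and (4) gives
$$\|G\rho(z,D_nw)-y\|\le\tfrac54\,2^{-n}.$$
This inequality passes to $\overline O_n$. Hence $\overline O_{n+3}\subset O_n$.

The sets $O_n\setminus\overline O_{n+4}$ therefore cover $O_1\setminus E'$. With a subordinate partition of unity $(\omega_n)$, put
$$Ry=G\rho\Big(z,\sum\omega_n(y)D_nw\Big),$$
and let $R$ be the identity on $E'$. If $y\in O_k\setminus O_{k+1}$, only indices $k-3\le n\le k$ occur. So $Ry$ is defined, and $\|Ry-y\|\le2^{3-k}+2^{-k-2}$ by (4). This gives continuity at $E'$. Since $\|y-e'\|\ge2^{-k-3}$, it also gives the stated bound.

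LEMMA 4. *Let $M\subset Z\times V$ be open, with gauge $\delta$, and let $W$ be a Banach space. Let $E$ be a strong deformation retract of $Y=M\times W$ over $Z$. Then there are Banach spaces $H,W'$ and a homeomorphism $E\times H\to M\times W'$ over $Z$.*

*If the retraction moves the $M$-coordinate $m$ of each point by at most $\delta(m)/3$, it can be arranged that the $M$-coordinates of $e$ and of the image of $(e,a)$ differ by at most $7\delta(e)$.*

Proof. Regard $\delta$ as a function on $Y$. Let $\gamma_y$ be the deformation path from $y$ to $E$; under the additional hypothesis take it to be a segment.

The paths are first improved. Replacing $E$ by the graph of a map into a further Banach space, and enlarging $W$, preserves the hypotheses, since the new coordinate can be deformed linearly. Do this with $1/\delta$, which makes $E$ closed in the whole product, and then with the map of Lemma 3. Let $R$ be the retraction of that lemma.

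Put $y^*=y+\psi(y)(Ry-y)$, where $0\le\psi\le1$ and $\psi=1$ near $E$. Take the support of $\psi$ so near $E$ that $y^*\in Y$ and $\|y-y^*\|\le\delta(\gamma_{y^*}(t))/10$ for all $t$. Replace $\gamma_y(t)$ by $\gamma_{y^*}(t)+(1-t)(y-y^*)$. Near $E$ this is the segment from $y$ to $Ry$.

Next replace the paths by their Bernstein polynomials, of degrees locally large enough to give errors less than $\delta(\gamma_y(t))$, combined by a partition of unity. This preserves endpoints and segments. Thus
$$w(y)=\gamma_y'/\delta(\gamma_y)$$
defines a map from $Y$ to $P=C([0,1],V\times W)$ which vanishes exactly on $E$. Near each point of $E$,
$$\|w(y)\|\le C\|y-e\|\qquad(e\in E\text{ in the fibre of }y).\tag{5}$$
Under the additional hypothesis the $V$-component of $w(y)$ has norm at most $1$. In that case let $\Lambda:V\times W\to V\times W$ retract the $V$-component radially onto the unit ball. Otherwise let $\Lambda$ be the identity.

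For $a\in P$, let $G_a$ be the time-one map of the fibrewise equation $y'=\delta(y)\Lambda(a(t))$. Then $G_{w(y)}(y)=\gamma_y(1)\in E$. By Gronwall's inequality and (5), there is a tolerance $c\le1$ on $Y$ such that
$$\big\|w\big(G_{w(y)+c(y)b}(y)\big)\big\|\le\|b\|\qquad(\|b\|\le1).\tag{6}$$

Let $H$ be the space of sequences $a=(a_n)_{n\ge0}$ in $P$ with $2^na_n\to0$, normed by $\sup2^n\|a_n\|$. Each $(y_0,a)$ has an orbit $y_{n+1}=G_{a_n}(y_n)$, with limit $y_\infty$. The orbit comes from a differential equation on $[0,\infty)$ with integrable Lipschitz constant, whose right side vanishes off $Y$. This equation can be solved uniquely from either end, with continuous dependence on the data. So $(y_0,a)\mapsto(y_\infty,a)$ is a homeomorphism of $Y\times H$. It takes $\mathcal E=\{(y_0,a):y_\infty\in E\}$ onto $E\times H$.

It remains to identify $\mathcal E$ with $Y\times H$. Let $\vartheta:[0,\infty)\to[0,1]$ be continuous, with $\vartheta=0$ on $[0,\frac12]$ and $\vartheta=1$ on $[1,\infty)$. Put
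$$T(b)=\max_n\,(n+1)\,\vartheta(2^n\|b_n\|)\qquad(b\in H).$$
Then $T$ is continuous, and $\|b_n\|\le2^{-n}$ for $n>T(b)-1$. Moreover, altering the terms with $n<T(b)-1$ does not alter $T(b)$. Consider the relation
$$a_n=\lambda_nw(y_n)+c(y_n)^{\lambda_n}b_n,\qquad\lambda_n=\min\{1,(n-T+2)_+\},\tag{7}$$
where $(y_n)$ is the orbit of $(y_0,a)$.

Given $(y_0,b)$, take $T=T(b)$; then (7) determines $a$ recursively. For $n>T-1$, (6) gives $\|w(y_{n+1})\|\le\|b_n\|$, and so
$$\|a_{n+1}\|\le\|b_n\|+\|b_{n+1}\|.\tag{8}$$
Hence $a\in H$ and $w(y_\infty)=0$, that is, $(y_0,a)\in\mathcal E$.

Conversely, given $(y_0,a)\in\mathcal E$, put $\bar a_n=(a_n-w(y_n))/c(y_n)$. By (5) with $e=y_\infty$,
$$\|\bar a_n\|\le C'\sum_{k\ge n}\|a_k\|\tag{9}$$
for large $n$, locally uniformly on $\mathcal E$. So $\bar a\in H$. Take $T=T(\bar a)$, and solve (7) for $b$.

In either construction $b_n=\bar a_n$ for $n\ge T-1$, so $T(b)=T(\bar a)$. The constructions are therefore mutually inverse. They are continuous term by term, and (8) and (9) control the tails. Thus $\mathcal E$ is homeomorphic to $Y\times H$. The required homeomorphism is $(y_\infty,a)\mapsto(u_\infty,b)$, where $(u_n)$ is the orbit of $(y_0,b)$; here $W'=W\times H$.

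For the last assertion, let $n_0$ be the least $n\ge0$ with $n>T-2$. The two orbits agree up to $y_{n_0}=u_{n_0}$. Measure the length of an $M$-component by $\int\|dm\|/\delta$. Because of $\Lambda$, each step has length at most $1$. Since $\sum_{n>n_0}\|b_n\|\le1$, (8) bounds the remaining lengths of the two orbits by $4$ and $2$. Hence the $M$-coordinates of the limits differ by at most $6\exp(0.06)\,\delta(y_\infty)\le7\delta(y_\infty)$.

LEMMA 5. *If $H$ is a Banach space, and $E\times H$ is homeomorphic over $Z$ to an open set $M\subset Z\times V$, then $E$ is homeomorphic over $Z$ to $M\times\ell_2$.*

Proof. Identify $M$ with $E\times H$, with projection $\pi$ to $E$, and let $\delta$ be any gauge. There is a compatible metric $d'$ such that $d'(m,m')\le4$ implies $\|m'-m\|\le\delta(m)/10$ within fibres. To obtain it, add to any compatible metric three times the $\ell_1$ distance between the values of a fine partition of unity. Take $s,j,k$ from Lemma 2.

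Embed $E$ in $M\times X$ using $s$ and the $X$-coordinate; the image is closed. Let $O$ be the open set of points $(m,x)$, over $z$ say, for which $e=\rho(z,x)$ is defined and $\|se-m\|<\delta(m)/10$. For such a point, join $e$ to $jm$ by following first $k(e,\cdot)$, and then the image under $j$ of the segment from $se$ to $m$. Along this path $s$ stays within $\delta(m)/3$ of $m$.

Stop the path at a time given by an Urysohn function, equal to $0$ on the embedded $E$ and to $1$ near the complement of $O$. Outside $O$ use $jm$. This defines a retraction satisfying the additional hypothesis of Lemma 4. Hence some $M'=M\times W'$ is a product of $E$ and a Banach space, with projection $\pi':M'\to E$ satisfying
$$\|\operatorname{pr}m'-s\pi'm'\|\le7\delta(s\pi'm'),$$
where $\operatorname{pr}:M'\to M$ is the projection. Here $s$ is onto, and $\pi s$ can be taken as near the identity as desired.

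Iterate, starting with $M_0=M$, to obtain $M_{n+1}=M_n\times W_n$ and maps $\pi_n,s_n$. At stage $n$, first choose a complete metric $d_n$ on $M_n$ making $\pi_n$ and, if $n>0$, $\operatorname{pr}:M_n\to M_{n-1}$ nonexpansive. Then take the gauge and tolerance so small that
$$d_n(\operatorname{pr},s_n\pi_{n+1})\le2^{-n},\qquad d(\pi_ns_n,\mathrm{id})\le2^{-n},$$
and, if $n>0$, $d_{n-1}(s_{n-1}\pi_ns_n,s_{n-1})\le2^{1-n}$. All these bounds are uniform.

It follows that $d_n(\operatorname{pr}s_{n+1},s_n)\le2^{1-n}$. So the projections to $M_n$ of the maps $s_l$ converge uniformly, as $l\to\infty$, to a map $\Psi_n$ with $d_n(\Psi_n,s_n)\le2^{2-n}$. Together these define a map over $Z$,
$$\Psi:E\to M_\infty=M\times\prod_nW_n .$$
Its image is dense, because every $s_n$ is onto.

Also $d(\pi_n\Psi_n,\mathrm{id})\le5\cdot2^{-n}$. Thus the $\pi_n$, regarded as maps on $M_\infty$, are uniformly Cauchy on $\Psi(E)$, and hence everywhere. Their limit $\pi_\infty$ satisfies $\pi_\infty\Psi=\mathrm{id}$. By density, $\Psi\pi_\infty=\mathrm{id}$. So $\Psi$ is a homeomorphism, and Theorem 0(ii) applies to $\prod W_n$.

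Condition (D) will be verified by recording $n$ as the gap between two small pulses. Put
$$\kappa(s)=\min\{1,(2-2|s|)_+\},\qquad c_i(t,n)=\kappa(i-t)+\kappa(i-t-10n).$$
For given $t$ and $n\ge1$, at most four integers $i$ have $c_i(t,n)\ne0$, and each exceeds $t-1$.

LEMMA 6. *Let $E$ be a metric space over $Z$, let $e_i^*$, $i\ge1$, be real functions on $E$ with a common Lipschitz constant, and let $C>0$. Suppose that, for every sufficiently small tolerance $\varepsilon$, there are a function $t\ge2$ and maps $f_n:E\to E$ over $Z$, with $d(f_nx,x)\le C\varepsilon(x)$ and*
$$|e_i^*(f_nx)-\varepsilon(x)c_i(t(x),n)|\le\varepsilon(x)/5\qquad(i\ge t(x)-1).$$
*Then* (D) *holds.*

Proof. Take $\varepsilon$ with Lipschitz constant small in terms of $C$, and fix $x_0$. If $f_n(x)$ lies in a small enough ball about $x_0$, then $|\varepsilon(x)/\varepsilon(x_0)-1|\le\frac1{10}$, and
$$|e_i^*(x_0)/\varepsilon(x_0)-c_i(t(x),n)|<\tfrac12\qquad(i\ge t(x)-1).$$
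Suppose that $f_{n'}(x')$ also lies in the ball, and write $t=t(x)$, $t'=t(x')$. Then at no index $i\ge\max\{t,t'\}-1$ is one of $c_i(t,n)$, $c_i(t',n')$ equal to $1$ and the other to $0$.

An integer nearest to the larger of $t+10n$ and $t'+10n'$ shows that these numbers differ by less than $\frac32$. An integer nearest to $\max\{t,t'\}$ then shows that $|t-t'|<\frac32$. Hence $n=n'$.

Proof of Theorem 1. (a) An open subset of $Z\times\ell_2$ satisfies (R), being a retract of itself. Lemma 6 applies to the coordinate functionals, with $f_n(z,x)=(z,x+\varepsilon\sum c_i(t,n)e_i)$ and a sufficiently large continuous $t$; here $(e_i)$ is the usual basis.

Conversely, assume (R) and (D). Put
$$\hat E=\{(y,t)\in(Z\times X)\times\mathbf R:\ t\le0\text{ or }y\in E\}.$$
Let $\psi$ be an Urysohn function, equal to $1$ on $E$ and supported in the domain of $\rho$. For $t>0$ set $u=\psi(y)(1-\|\rho y-y\|/t)_+$, with $u=0$ off that domain, and map $(y,t)$ to
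$$\big(y+\min\{1,2u\}(\rho y-y),\ t(2u-1)_+\big).$$
This moves points by at most $t$. So it extends by the identity to a retraction onto $\hat E$.

Lemma 4, with $V=\{0\}$ and straight paths, makes $\hat E\times H$ homeomorphic over $Z$ to $Z\times W'$. Its open subset $E\times(0,\infty)\times H$ thus corresponds to an open set $M\subset Z\times W'$. Since $(0,\infty)$ is homeomorphic to $\mathbf R$, Lemma 5 and Theorem 0(ii) give the result.

(b) The graph satisfies (R). Apply Lemma 4 with $M=Z\times N$ and $W=\{0\}$, then Lemma 5 and Theorem 0(ii).

## 4. Abnormal F. John points

THEOREM 2. *Let $X$ be an infinite-dimensional separable Banach space, and let $h$ be a $C^2$ map from a neighbourhood of $a\in X$ to $\mathbf R^m$. Suppose that, for each $w\ne0$ with $wh'(a)=0$, there is a weakly null sequence $(v_i)$ with*
$$\limsup_i\,wh''(a)[v_i,v_i]<0 .$$
*Then $h$ is a topological submersion at $a$. In particular, if $h(a)=0$, then* (P) *is equivalent near $a$ to* (EP).

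Proof. If $h'(a)$ is onto, the implicit function theorem and Theorem 0(ii) suffice. Assume therefore that $a$ is abnormal, and put $B=\frac12h''(a)$.

Let $K$ be the set of limits of sequences $h'(a)\xi+B[v_i,v_i]$, where $\xi\in X$ and $(v_i)$ is weakly null. It is a convex cone, because the cross terms of two weakly null sequences tend to zero along suitable subsequences. If $K\ne\mathbf R^m$, some $w\ne0$ is nonnegative on $K$. Then $wh'(a)=0$, and the hypothesis is contradicted. So $K=\mathbf R^m$.

Fix an abnormal multiplier $w$. Let $b_1,\dots,b_{2m}$ consist of a basis and its negatives, with $wb_1=1$ and $b_2=-b_1$. Choose $\xi_k$ and weakly null sequences $(v_{k,i})_i$ with
$$h'(a)\xi_k+B[v_{k,i},v_{k,i}]\to b_k.\tag{10}$$
By choosing subsequences inductively, arrange also that
$$|B[v_{k,i},v_{l,j}]|\le1/\max\{i,j\}\qquad((k,i)\ne(l,j)).\tag{11}$$
Taylor's formula gives, as $x\to a$ and $\Delta\to0$,
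$$h(x+\Delta)-h(x)=h'(x)\Delta+B[\Delta,\Delta]+o(\|\Delta\|^2).\tag{12}$$

To verify (R), put $v_k(i+\theta)=\sqrt{1-\theta}\,v_{k,i}+\sqrt\theta\,v_{k,i+1}$ for $0\le\theta\le1$. Write $r\in\mathbf R^m$ as $\sum r_kb_k$, where the $r_k\ge0$ are the positive and negative parts of its coordinates. Set
$$\Delta=\sum_k\big(r_k\xi_k+\sqrt{r_k}\,v_k(t)\big).$$
Then $\|\Delta\|\le C|r|^{1/2}$ for $|r|\le1$. Also $h'(x)v_k(t)\to0$ as $t\to\infty$, and these functions of $x$ are equicontinuous. So, for $x$ near $a$ and small $r\ne0$, (10)–(12) allow $t$ to be chosen continuously in $(x,r)$ with
$$|h(x+\Delta)-h(x)-r|\le|r|/2 .$$
Setting $\Delta=0$ for $r=0$ keeps $\Delta$ continuous.

Iterate $x\mapsto x+\Delta$, with $r=z-h(x)$. The iterates converge uniformly to a map $\rho$, defined for $x$ near $a$ and $z$ near $h(a)$, with
$$h(\rho(x,z))=z,\qquad\|\rho(x,z)-x\|\le C_1|z-h(x)|^{1/2}.\tag{13}$$
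This gives (R) on every small open ball about $a$.

To verify (D), put $e_i=v_{1,i}+v_{2,i}$ and $e_i^*=wB[v_{1,i},\cdot\,]$. The functionals $e_i^*$ are bounded and tend pointwise to zero. By (10) and (11), $e_i^*(e_j)-\delta_{ij}\to0$ as $\min\{i,j\}\to\infty$. With $\varepsilon=\varepsilon(x)$ and $c_i=c_i(t(x),n)$, set
$$\Delta_n=\varepsilon\sum c_ie_i+\varepsilon^2\Big(\sum c_i^2\Big)(\xi_1+\xi_2),\qquad f_n(x)=\rho(x+\Delta_n,h(x)).$$
Fix $\eta>0$. Since $b_1+b_2=0$, (10)–(12) give $|h(x+\Delta_n)-h(x)|\le\eta\varepsilon^2$ for all $n$, provided that the ball is small, the tolerance $\varepsilon$ is small, and the continuous function $t$ is then chosen large. By (13),
$$\Big\|f_n(x)-x-\varepsilon\sum c_ie_i\Big\|\le\big(C_1\sqrt\eta+O(\varepsilon)\big)\varepsilon .$$
For small $\eta$ and $\varepsilon$, and a further increase of $t$, the maps $f_n$ take the ball into itself and satisfy Lemma 6.

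By Theorem 1(a), the ball is homeomorphic over $\mathbf R^m$ to an open subset of $\mathbf R^m\times\ell_2$. A product neighbourhood of the image of $a$ gives $\Phi$, since an open ball of $\ell_2$ is homeomorphic to $\ell_2$.

REMARKS. In Hilbert space, the hypothesis says that the essential spectrum of each abnormal Hessian contains a negative number. For $m=1$ and a nondegenerate critical point, it says that index and coindex are both infinite. It is then also necessary, since a nondegenerate critical point of finite index has a nonzero critical group, whereas those of a projection vanish.

The map $\varphi$ is not asserted to be differentiable. It transfers local minima, and it suffices for the definition of $h,S$-convexity in [7], which uses no derivatives.

## 5. Nonholonomic equality constraints

Let $Q$ be a connected smooth manifold of positive finite dimension. Let $F_1,\dots,F_k$ be smooth vector fields which are *bracket generating*: with their iterated Lie brackets, they span every tangent space. Let $U$ be the open set of pairs $(q,u)\in Q\times L^p([0,1],\mathbf R^k)$ for which
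$$\gamma'=\sum_l u_lF_l(\gamma),\qquad\gamma(0)=q,$$
has a solution on $[0,1]$. Define $h(q,u)=(\gamma(0),\gamma(1))$. The abnormal points of $h$ are the abnormal curves of control theory.

THEOREM 3. *For $1\le p<\infty$, the map $h:U\to Q\times Q$ is a locally trivial bundle, whose fibre is homeomorphic to an open subset of $\ell_2$. The same holds for the endpoint map $u\mapsto\gamma(1)$ with $q$ fixed. In particular, both maps are topological submersions at every point, abnormal or not.*

Proof. To *run* a control on an interval will mean to reparametrize it affinely, scaling it so that its trajectory traces the same curve. Running it on an interval of length $\tau$ multiplies its $L^p$ norm by $\tau^{1/p-1}$.

Continuous connecting controls are needed first; compare the cross-sections of [5, 14]. In a chart about any point, choose a frame $Y_1,\dots,Y_d$ of iterated brackets, of lengths at most $\sigma$. For small $s$ of either sign, the usual commutator of flows moves $q$ to $q+sY_l(q)+o(s)$, locally uniformly in $q$. It is produced by a piecewise constant control which, in the supremum norm, is continuous in $s$ and is $O(|s|^{1/\sigma})$.

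Concatenating $d$ such controls gives a control, continuous in $(q,z)$ and of size $O(|z-q|^{1/\sigma})$, which moves $q$ to a point $q'$ with $|z-q'|\le|z-q|/2$. Repeat from $q'$, and run the successive controls on consecutive intervals filling $[0,1)$, the $i$th having length proportional to $2^{-i/(2\sigma)}$. The $i$th piece has supremum norm $O(2^{-i/(2\sigma)}|z-q|^{1/\sigma})$. Thus, for $q,z$ in a small coordinate ball, there is a control $v(q,z)$ steering $q$ to $z$. It is continuous into $L^\infty$, and $v(q,q)=0$.

Let $Z$ be a product of two such balls. Then $N=h^{-1}(Z)$ is open in $\mathbf R^d\times L^p$. Take $x=(q,u)\in N$, with $h(x)=(q,q_1)$, and $z=(z_0,z_1)\in Z$. Put
$$v_0=v(z_0,q),\qquad v_1=v(q_1,z_1),\qquad\tau=\min\{\tfrac13,\|v_0\|_p+\|v_1\|_p\}.$$
Let $\rho(x,z)$ start at $z_0$, and run $v_0$, $u$, $v_1$ on $[0,\tau]$, $[\tau,1-\tau]$, $[1-\tau,1]$ respectively. When $\tau=0$ this means $x$ itself. For $\tau<\frac13$ the outer pieces have norm at most $\tau^{1/p}$. Affine reparametrization is strongly continuous on $L^p$, since $p<\infty$. So $\rho$ is continuous, $h(\rho(x,z))=z$, and $\rho(x,h(x))=x$. Hence
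$$(z,x,\theta)\mapsto\big(z,\ \rho(x,(1-\theta)h(x)+\theta z)\big)$$
is a strong deformation retraction of $Z\times N$ onto the graph of $h$, over $Z$.

To verify (D), let $I_i=(2^{-i-1},2^{-i}]$. Let $e_i$ be a control of norm $1$, supported in $I_i$, whose first component takes opposite constant values on the two halves of $I_i$, and whose other components vanish. Let $e_i^*$ be a functional of norm $1$, depending only on the restriction to $I_i$, with $e_i^*(e_i)=1$.

Given a small tolerance $\varepsilon$, choose a tolerance $\tau<1$ such that the control $\tilde u$, which is zero on $[0,\tau]$ and runs $u$ on $[\tau,1]$, is within $\varepsilon$ of $u$. Choose a continuous $t\ge2$ with $2^{1-t}\le\tau$, and put
$$f_n(q,u)=\Big(q,\ \tilde u+\varepsilon\sum c_i(t,n)e_i\Big).$$
Each added pulse occurs before time $\tau$. It travels out and back along the integral curve of $F_1$ through $q$, for a flow time at most $\varepsilon$. So the trajectory exists, and its endpoints are unchanged. Moreover $\|f_nx-x\|\le5\varepsilon$, and $e_i^*(f_nx)=\varepsilon c_i(t,n)$ for $i\ge t-1$. Lemma 6 gives (D).

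By Theorem 1(b), $h$ is trivial over $Z$. Its fibre $N\times\ell_2$ is homeomorphic to an open subset of $\ell_2$, by Theorem 0(ii). Restricting the bundle to $\{q\}\times Q$ gives the second assertion.

Now let $\mathcal D\subset TQ$ be a smooth bracket generating subbundle. A path is *horizontal* if its velocity lies in $\mathcal D$ almost everywhere. For a submanifold $\Sigma\subset Q\times Q$, let $\mathcal P_{\mathcal D}(\Sigma)$ denote the space of horizontal $W^{1,p}$ paths with $(\gamma(0),\gamma(1))\in\Sigma$, in the $W^{1,p}$ topology. Fixed endpoints correspond to a point $\Sigma$, and closed curves to the diagonal.

THEOREM 4. *For $1\le p<\infty$, the space $\mathcal P_{\mathcal D}(\Sigma)$ is an $\ell_2$-manifold and a locally trivial bundle over $\Sigma$. It is homeomorphic to the space $\mathcal P_{TQ}(\Sigma)$ of all $W^{1,p}$ paths with the same boundary condition.*

Proof. Give $\mathcal D$ a metric and a metric connection, and choose an orthonormal frame over a coordinate ball. For a horizontal path starting at a point $q$ of the ball, let $u$ be its velocity, expressed in the frame transported from $q$. This identifies such paths homeomorphically with an open set of pairs $(q,u)$. Indeed, $u$ is the control of the lifted path for the standard horizontal vector fields on the orthonormal frame bundle of $\mathcal D$.

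Both constructions in the proof of Theorem 3 now apply. The map $\rho$ is defined on paths, by attaching connecting paths obtained from local frames of $\mathcal D$. The maps $f_n$ are defined in the coordinates $(q,u)$; each pulse returns to its starting point in the frame bundle. So $\mathcal P_{\mathcal D}(Q\times Q)$ is a locally trivial bundle whose fibre is an $\ell_2$-manifold. Restriction to $\Sigma$ gives the first assertion.

The same holds for $TQ$. Both full path spaces deform onto the constant paths, by $\gamma\mapsto\gamma(\min\{\cdot,\theta\})$. Hence the inclusion of $\mathcal P_{\mathcal D}(Q\times Q)$ in $\mathcal P_{TQ}(Q\times Q)$ is a homotopy equivalence. By Theorem 0(iv) it is a fibre homotopy equivalence, and so remains a homotopy equivalence over $\Sigma$. Theorem 0(iii) completes the proof.

REMARK. The range of $p$ in Theorem 3 is sharp. For the system $x'=u_1$, $y'=u_2$, $z'=y^2u_1$, starting at the origin, every control near $(1,0)$ in $L^\infty$ gives $z(1)\ge0$. So for $p=\infty$ the endpoint map is not even open. This is an instance of the rigidity of abnormal curves studied by Bryant and Hsu [6].

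## References

[1] A.A. Agrachev and Yu.L. Sachkov, *Control theory from the geometric viewpoint* (Springer, Berlin, 2004), Chapter 20.

[2] J. An and K.-H. Neeb, "An implicit function theorem for Banach spaces and some applications", *Math. Z.* 262 (2009), 627-643.

[3] A.V. Arutyunov, *Optimality conditions: abnormal and degenerate problems* (Kluwer, Dordrecht, 2000).

[4] C. Bessaga and A. Pełczyński, *Selected topics in infinite-dimensional topology* (PWN, Warsaw, 1975).

[5] F. Boarotto and A. Lerario, "Homotopy properties of horizontal path spaces and a theorem of Serre in subriemannian geometry", *Comm. Anal. Geom.* 25 (2017), 269-301.

[6] R.L. Bryant and L. Hsu, "Rigidity of integral curves of rank 2 distributions", *Invent. Math.* 114 (1993), 435-461.

[7] B.D. Craven, "Sufficient Fritz John optimality conditions", *Bull. Austral. Math. Soc.* 13 (1975), 411-419.

[8] A. Dold, "Partitions of unity in the theory of fibrations", *Ann. of Math.* 78 (1963), 223-255.

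[9] J. Dominy and H. Rabitz, "Dynamic homotopy and landscape dynamical set topology in quantum control", *J. Math. Phys.* 53 (2012), 082201.

[10] I. Ekeland and É. Séré, "A local surjection theorem with continuous inverse in Banach spaces", *Rend. Lincei Mat. Appl.* 35 (2024), 1-15.

[11] Z. Ge, "Horizontal path spaces and Carnot-Carathéodory metrics", *Pacific J. Math.* 161 (1993), 255-286.

[12] D.W. Henderson and R. Schori, "Topological classification of infinite dimensional manifolds by homotopy type", *Bull. Amer. Math. Soc.* 76 (1970), 121-124.

[13] A. Lerario and A. Mondino, "Homotopy properties of horizontal loop spaces and applications to closed sub-Riemannian geodesics", *Trans. Amer. Math. Soc. Ser. B* 6 (2019), 187-214.

[14] A.V. Sarychev, "On homotopy properties of the space of trajectories of a completely nonholonomic differential system", *Soviet Math. Dokl.* 42 (1991), 674-678.

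[15] H. Toruńczyk, "Absolute retracts as factors of normed linear spaces", *Fund. Math.* 86 (1974), 53-67.

[16] H. Toruńczyk, "Characterizing Hilbert space topology", *Fund. Math.* 111 (1981), 247-262.

[17] H. Toruńczyk and J. West, *Fibrations and bundles with Hilbert cube manifold fibers* (Mem. Amer. Math. Soc. 406, 1989).
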